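# THE EXACT COMPLEXITY OF THE WEAK MINIMUM FOR POLYNOMIAL OPTIMAL CONTROL PROBLEMS WITH MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the data of an optimal control problem be polynomials in the state, the control, the time and finitely many parameters. We determine which sets occur as the set of parameter values at which the zero process is a weak minimum. They are exactly the coanalytic sets, and one nonregular mixed inequality suffices to produce all of them. Hence no condition asserting the existence of multipliers from a Polish space, subject to Borel relations, is necessary and sufficient for all such problems. If the process is normal for every parameter value, the sets that occur are exactly the $F_\sigma$ sets. For rational data, weak minimality is $\Pi^1_1$-complete in general and $\Sigma^0_2$-complete in the normal case. The construction also gives a polynomial control system, with controls in a cube, whose reachable set is not Borel.

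---

We study the minimum of

$$I=\int_0^1F(x,u,t,\theta)\,dt\tag{1}$$

subject to

$$\dot x=f(x,u,t,\theta),\qquad g(x,u,t,\theta)=0,\qquad G(x,u,t,\theta)\le0. \tag{2}$$

The ends are either fixed, $x(0)=x(1)=0$, or both free, and $\theta\in\mathbb R^d$ is a parameter.

Dubovitskii and Milyutin [1] proved that stationarity with respect to uniformly small variations is *equivalent* to the existence of multipliers: numbers, summable functions and a measure. They needed no regularity of the inequalities. We ask whether the minimum itself can be characterized in such a way, with multipliers of any order. Part I shows that it cannot, even for polynomial data. Part II treats normal processes, where the answer is different. Part III gives applications to strict minima, to the existence of minimizers and to reachable sets.

**Assumptions.** The function $x$ is Lipschitz, $u$ is bounded and measurable, and (2) holds almost everywhere. The functions $F,f,g,G$ are polynomials in all their arguments. We call such data a *family*. The process under study is $x=0$, $u=0$. It is admissible for every $\theta$, and $F(0,0,t,\theta)=0$.

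The zero process is a *weak minimum* if $I\ge0$ for all admissible $(x,u)$ with $\|x\|_\infty+\|u\|_\infty$ small enough. We write $W$ for the set of $\theta$ at which this holds.

When there is one inequality and no equality $g=0$, a *phase point* is a point where $G=0$ and $G_u=0$. The *simplest problem* is the one with $\dot x=u$, fixed ends and no other constraint.

**Variations.** A variation is a pair $w=(x,u)$ satisfying the end conditions. Put

$$\|w\|=\|x\|_\infty+\|\dot x\|_\infty+\|u\|_\infty,\qquad 
\Delta(w)=\|\dot x-f\|_\infty+\|g\|_\infty+\|G_+\|_\infty .$$

Since $f(0,0,t,\theta)=0$, this norm defines the same notion of weak minimum.

In the next two definitions the data and their derivatives are evaluated on the zero process. That process is *nondegenerate* if

$$(\bar x,\bar u)\mapsto(\dot{\bar x}-f_x\bar x-f_u\bar u,\ g_x\bar x+g_u\bar u)\tag{3}$$

maps the variations onto $L_\infty\times L_\infty$. For fixed ends this is equivalent to the condition in [1]. The process is *normal* if, in addition, some variation in the kernel of (3) satisfies

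$$G+G_x\bar x+G_u\bar u\le-c<0\quad\text{a.e.}\tag{4}$$

in every component. This is the primal form of the absence of multipliers with zero cost multiplier. Phase points are allowed.

A variation is *elementary* if $x$ is piecewise linear and $u$ is piecewise constant, with rational break points and rational values at them.

**Classes of sets.** A sequence of open sets $U_k\subset\mathbb R^N$, $k\ge1$, is *effective* if one algorithm lists, for each $k$, rational open balls with union $U_k$.

The complements of the sets $\bigcap_kU_k$ are the $F_\sigma$ sets. For effective sequences they are the $\Sigma^0_2$ sets. The sets

$$A=\{\theta:\ \exists\eta\ \forall k\ \ (\theta,\eta)\in U_k\},\qquad U_k\subset\mathbb R^d\times(0,1),\tag{5}$$

are the *analytic* (Suslin) sets, and their complements are the *coanalytic* sets. For effective sequences these classes are called $\Sigma^1_1$ and $\Pi^1_1$. Continued fractions show that $\eta$ in (5) may equally be a sequence of natural numbers.

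We use the following standard facts [2].

a) For each $d$ there is one $\Pi^1_1$ set in $\mathbb R^{d+1}$ whose sections include all coanalytic subsets of $\mathbb R^d$. The same holds for $\Sigma^0_2$ and $F_\sigma$.

b) Some $\Pi^1_1$ subset of $[0,1]$ is not analytic, and hence not Borel.

c) If $\Lambda$ is a Polish space, the projection to $\mathbb R^d$ of a Borel subset of $\mathbb R^d\times\Lambda$ is analytic.

d) There are $\Pi^1_1$-complete and $\Sigma^0_2$-complete sets of natural numbers. As subsets of $\mathbb R$ they lie in the same classes.

By a), it is enough to realize the effective sets with integer coefficients. The others are obtained by giving one additional parameter a fixed real value. The dimensions and degrees in the realizations below can therefore be chosen to depend only on $d$.

## I.

**Theorem 1.** 1) *For every family, $W$ is coanalytic. If the coefficients are rational, $W$ is $\Pi^1_1$.*

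2) *Every coanalytic set $M\subset\mathbb R^d$ equals $W$ for some family with fixed ends, no equalities $g=0$, and the single inequality*

$$s+v^2\le0,$$

*where $s$ is a state coordinate and $v$ is a control coordinate. The zero process is nondegenerate for all $\theta$, and it is a global minimum for $\theta\in M$. If $M$ is $\Pi^1_1$, the coefficients can be taken to be integers.*

3) *Statement 2) also holds with free ends, for a suitable single polynomial inequality $G\le0$ whose gradient $(G_x,G_u)$ vanishes nowhere.*

The upper bound uses Lemma 1. The realization uses Lemmas 2 and 3. Put

$$\operatorname{dist}(w,\tilde w)=|x(0)-\tilde x(0)|+\int_0^1\big(|\dot x-\dot{\tilde x}|+|u-\tilde u|\big)\,dt .$$

**Lemma 1.** *For every admissible $w$ there are elementary variations $w_i$ such that*

$$\operatorname{dist}(w_i,w)\to0,\qquad\Delta(w_i)\to0,\qquad I(w_i)\to I(w),\qquad\limsup\|w_i\|\le\|w\|.$$

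*Proof.* Let $V=(\dot x,u)$, and divide $[0,1]$ into $i$ equal intervals $J_j$. Choose $t_j\in J_j$ such that (2) holds at $t_j$, the values $|\dot x(t_j)|$ and $|u(t_j)|$ do not exceed the corresponding essential suprema, and

$$\int_{J_j}|V(t)-V(t_j)|\,dt\le i\int_{J_j}\int_{J_j}|V(t)-V(t')|\,dt\,dt'.$$

The sum of the right-hand sides tends to zero as $i\to\infty$. This is clear for continuous $V$ and follows by density for $V\in L_1$. So the step functions $(v_i,u_i)$ with values $V(t_j)$ converge to $V$ in $L_1$.

Put $x_i(t)=x(0)+\int_0^tv_i$. For fixed ends, subtract $t\int_0^1v_i$ from this function. Then $x_i\to x$ uniformly. On $J_j$ the point $(x_i(t),\dot x_i(t),u_i(t),t)$ is close to $(x(t_j),\dot x(t_j),u(t_j),t_j)$, uniformly in $j$ and $t$. Hence $\Delta(x_i,u_i)\to0$. The other limits are immediate. Finally, replace the values by nearby rational ones, keeping the end conditions. ∎

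For a fixed elementary $w$, the quantities $I(w)$ and $\Delta(w)$ are continuous semialgebraic functions of $\theta$. Strict inequalities between them therefore define open sets of $\theta$. If the coefficients are rational, Tarski's decision procedure lists the rational balls contained in these sets.

*Proof of Theorem 1, statement 1).* We claim that $\theta\notin W$ if and only if there are natural numbers $j_k$ and elementary variations $w_{ki}$, for $k,i\ge1$, such that

$$\|w_{ki}\|<\frac1k,\qquad\Delta(w_{ki})<\frac1i,\qquad I(w_{ki})<-\frac1{j_k},\qquad\operatorname{dist}(w_{ki},w_{k,i+1})<2^{-i}.\tag{6}$$

If $\theta\notin W$, apply Lemma 1 to an admissible $w$ with $\|w\|<1/k$ and $I(w)<0$, and pass to a subsequence.

Conversely, suppose that (6) holds. As $i\to\infty$, the states of $w_{ki}$ converge uniformly, and their derivatives and the controls converge boundedly almost everywhere. The limit is admissible, has norm at most $1/k$, and has $I\le-1/j_k$.

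The array $(j_k,w_{ki})$ is coded by a sequence of natural numbers. Each condition in (6) involves finitely many of its entries and is open in $\theta$, effectively so for rational coefficients. Thus the complement of $W$ is analytic, respectively $\Sigma^1_1$. ∎

The next lemma rests on the Davis–Putnam–Robinson–Matiyasevich theorem [3]: every recursively enumerable set of integer vectors is a projection of the set of integer zeros of a polynomial with integer coefficients.

**Lemma 2.** *For every effective sequence $U_k\subset\mathbb R^N$ there is a polynomial $\Phi(\xi,k,n)$, $n\in\mathbb R^{m-1}$, with integer coefficients, such that:*

1) *if $\xi\in U_k$, then $\Phi(\xi,k,n)\ge0$ for some $n\in\mathbb Z^{m-1}$;*

2) *if $\Phi(\xi,k,n)>-1$ for integer $k$ and $n$, then $k\ge1$ and $\xi\in U_k$.*

*Proof.* Consider the triples $(k,l,c)$, with $k,l\ge1$ and $c\in\mathbb Z^N$, for which the open ball with centre $c/l$ and radius $(N+1)/l$ lies in a ball listed for $U_k$. They form a recursively enumerable set. Represent it as a projection of the integer zeros of a polynomial $H(k,l,c,\nu)$, and put

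$$n=(l,c,\nu),\qquad\Phi=N-(N+1)H^2-|l\xi-c|^2 .$$

For 1), take $l$ large, $c$ a lattice point nearest to $l\xi$, and $\nu$ with $H=0$. For 2), the inequality $\Phi>-1$ forces $H=0$ and $|l\xi-c|<N+1$. ∎

Choose $D\ge1$ with $2D\ge\deg\Phi$. For $\omega=(\omega_0,\dots,\omega_m)$ define the polynomial

$$\tilde\Phi(\xi,\omega)=\omega_0^{2D}\,\Phi(\xi,\omega_1/\omega_0,\dots,\omega_m/\omega_0).$$

From now on $b(t)=t(1-t)$. We use two simple constructions.

(A) For bounded measurable $\varphi\ge0$ there is a Lipschitz function $r$ with $\dot r^2=\varphi$ and $r(0)=r(1)=0$. Take $\dot r=\pm\sqrt\varphi$ with one suitably placed change of sign.

(B) Let $\varphi,\psi$ be continuous and positive on an open interval, with $\psi$ bounded. Then there is a Lipschitz function $y$ with $|\dot y|=\psi$ a.e. and $|y|\le\varphi$. To obtain it, divide the interval into a locally finite family of closed intervals on each of which $\int\psi\le\min\varphi$. On each of them let $y$ rise from zero and return to zero.

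**Lemma 3.** *For every $\Sigma^1_1$ set $A\subset\mathbb R^d$ there are a polynomial $P(X,V,t,\theta)\ge0$ with integer coefficients and a distinguished coordinate $a$ of $X$ with the following properties. First, $P(0,0,t,\theta)=0$. Second, for the equation*

$$P(X,\dot X,t,\theta)=0\quad\text{a.e. on }[0,1]:\tag{7}$$

1) *if $\theta\notin A$, every absolutely continuous solution is constant and has $a\equiv0$;*

2) *if $\theta\in A$, then for each $\lambda>0$ there is a Lipschitz solution $X_\lambda$ with $X_\lambda(0)=X_\lambda(1)=0$ and $a=\lambda b$, and $\|\dot X_\lambda\|_\infty\to0$ as $\lambda\to0$.*

*Proof.* Write $A$ in the form (5), and take $\Phi$ from Lemma 2 with $\xi=(\theta,\eta)$. We construct a system of polynomial conditions that checks $(\theta,\eta)\in U_k$ during the time interval

$$T_k=\Big(\frac1{k+1},\frac1k\Big).$$

*The system.* The unknown is $x=(a,h,p,y,q,z)$, where $a,h,p,y$ are real, $q\in\mathbb R^{m+1}$ and $z\in\mathbb C^{m+1}$. We require

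$$b\dot a=\dot b\,a,\qquad b\dot h=\dot b\,h,\qquad|x|^2\le3a^2,\tag{8}$$

$$\dot y^2=a^2,\qquad y^2\le p^2 .\tag{9}$$

Where $p\ne0$, and hence $a\neq0$, put

$$\eta=h/a,\qquad\omega=q/p,\qquad\zeta=z/p,$$

and require

$$6\le\omega_0\le7 .\tag{10}$$

At the same points put $\kappa=\omega_1/\omega_0$ and $\rho=(1-\kappa t)\big((\kappa+1)t-1\big)$. Write $\rho_t$ for the derivative of $\rho$ with $\kappa$ held fixed, and require

$$\dot\omega=0,\qquad\kappa\ge1,\qquad\rho\ge0,\qquad\rho\,\dot p=\rho_t\,p,\tag{11}$$

$$t^2\dot\zeta_j=-\mathrm i\,\omega_j\zeta_j,\qquad t^2|\zeta_j-1|^2\le\omega_j^2\rho\qquad(j=0,\dots,m),\tag{12}$$

$$\tilde\Phi(\theta,\eta,\omega)\ge0 .\tag{13}$$

Split complex equations into real ones, and write each equation as two inequalities. Multiply (10) by a large even power of $p$. Multiply (11)–(13) by large even powers of $p$, $a$ and $q_0$. The resulting polynomials vanish when $p=0$. Where $p\ne0$, conditions (8) and (10) give $a\ne0$ and $q_0\ne0$, so the multiplication loses nothing.

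Thus (8)–(13) are equivalent to finitely many inequalities $\gamma_i(x,\dot x,t,\theta)\ge0$. Each $\gamma_i$ has integer coefficients and is homogeneous of positive degree in $(x,\dot x)$.

*A nonzero solution gives $\theta\in A$.* Let $x\not\equiv0$ be an absolutely continuous solution. By (8), $a$ is a nonzero constant multiple of $b$, and $\eta=h/a$ is one constant on the whole of $(0,1)$.

On the set $\{p=0\}$ we have $y=0$, so $\dot y=0$ almost everywhere on this set. Since $\dot y^2=a^2>0$ a.e., *the set $\{p=0\}$ has measure zero.*

Fix $k$. Choose $t_0\in T_k$ with $p(t_0)\ne0$, and let $J$ be the component of $\{t\in(0,1):p(t)\neq0\}$ containing $t_0$. By (11), $\omega$ is constant on $J$, and

$$J\subset J'=\Big(\frac1{\kappa+1},\frac1\kappa\Big)\subset(0,1).$$

Also $p/\rho$ is a nonzero constant on $J$. So $p$ cannot vanish at an end of $J$ lying inside $J'$, and therefore $J=J'$.

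The equation in (12) gives $\zeta_j=C_j\exp\big(\mathrm i\omega_j(1/t-\kappa)\big)$. The inequality in (12) gives $\zeta_j\to1$ at both ends of $J$. Hence $C_j=1$ and $\omega_j\in2\pi\mathbb Z$. By (10), $\omega_0=2\pi$. Thus $\omega=2\pi(1,\kappa,n)$ with integer $\kappa$ and $n$.

Since $t_0\in T_k\cap J$, we have $\kappa=k$. Now (13) and Lemma 2 give $(\theta,\eta)\in U_k$. This holds for every $k$ with the same $\eta$, so $\theta\in A$.

*Each $\theta\in A$ gives a nonzero solution.* Take $\eta\in(0,1)$ with $(\theta,\eta)\in\bigcap_kU_k$. Choose integer vectors $n^k$ with $\Phi(\theta,\eta,k,n^k)\ge0$. Put $a=b$ and $h=\eta b$. On $T_k$ put

$$\omega=2\pi(1,k,n^k),\qquad\zeta_j=\exp\big(\mathrm i\omega_j(1/t-k)\big),\qquad(p,q,z)=c_k\,\rho\cdot(1,\omega,\zeta).$$

The ratio $\rho/b$ is bounded on $T_k$. So we can take $c_k>0$ so small that $(p,q,z)$ has Lipschitz constant at most 1 and modulus at most $b/2$ on $T_k$. These pieces vanish at the ends of the intervals $T_k$. They therefore join into a Lipschitz function on $[0,1]$ that vanishes at $0$ and $1$.

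On each $T_k$ define $y$ by (B), with $\varphi=p$ and $\psi=b$. Then (8)–(11), (13) and the equation in (12) hold. For the inequality in (12), put $\sigma=1/t-k\in(0,1)$. Then

$$t^2|\zeta_j-1|^2\le t^2\omega_j^2\min(\sigma,1-\sigma)^2\le t^2\omega_j^2\,\sigma(1-\sigma)=\omega_j^2\rho .$$

*The polynomial.* Introduce a new scalar unknown $r_i$ for each $\gamma_i$, and put

$$X=(x,r),\qquad P=\sum_i(\gamma_i-\dot r_i^2)^2 .$$

If $\theta\notin A$, a solution of (7) has $x\equiv0$, and then $\dot r=0$. If $\theta\in A$, multiply the solution just constructed by $\lambda$ and obtain $r$ from (A). Homogeneity gives $\|\dot X_\lambda\|_\infty\to0$. ∎

*Proof of Theorem 1, statements 2) and 3).* Apply Lemma 3 to $A=\mathbb R^d\setminus M$. For 2), consider the problem with fixed ends

$$I=-\int_0^1a^2\,dt,\qquad\dot X=u,\qquad\dot s_1=s-P(X,u,t,\theta),\qquad\dot s=v,\qquad s+v^2\le0 .$$

The polynomial $P$ is nonnegative and vanishes at $X=u=0$, so its first derivatives vanish there. The linearized system is therefore $\dot X=u$, $\dot s_1=s$, $\dot s=v$. It is controllable, so the zero process is nondegenerate.

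Every admissible process has $\int P\,dt=\int s\,dt\le0$, and so satisfies (7). If $\theta\in M$, then $a\equiv0$ and $I=0$ for all admissible processes. If $\theta\notin M$, take $X=X_\lambda$ and $s_1=s=v=0$. These processes are admissible, tend to zero as $\lambda\to0$, and have $I<0$. Hence $W=M$.

For 3), take the same functional, free ends, the equations $\dot X=u$, $\dot s_1=\dot s_2=0$, and

$$G=P(X,u,t,\theta)+s_1(2t-1)+s_2(6t^2-6t+1).$$

With free ends and no equalities $g=0$, nondegeneracy is automatic. The coefficients of $s_1$ and $s_2$ have no common zero, so the gradient of $G$ never vanishes. Both coefficients have integral zero over $[0,1]$, so $G\le0$ again implies (7). The argument ends as before. ∎

**Corollary 1.** 1) *There is a family as in Theorem 1, statement 2), with integer coefficients and one real parameter, for which $W$ is not analytic. For this family, no condition of the form*

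$$\text{there exists }\ell\in\Lambda\text{ such that }(\theta,\ell)\in B,\tag{14}$$

*with $\Lambda$ a Polish space and $B\subset\mathbb R\times\Lambda$ a Borel set, is necessary and sufficient for a weak minimum.*

2) *Deciding whether the zero process is a weak minimum in a problem (1), (2) with rational coefficients is $\Pi^1_1$-complete.*

*Proof.* Statement 1) follows from Theorem 1 and facts b) and c). For 2), the description (6) is uniform in the coefficients, which gives membership in $\Pi^1_1$. For hardness, realize a $\Pi^1_1$-complete set of natural numbers as $W$ and substitute natural numbers for $\theta$. ∎

The multiplier $\ell$ in (14) may be any countable collection of numbers, summable functions, continuous functions and measures. Countable conjunctions and disjunctions of conditions (14) again define analytic sets, so they do not help.

## II.

For normal processes the complexity drops to the second Borel level, and no further.

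**Theorem 2.** 1) *If the zero process is normal for every $\theta$, then $W$ is $F_\sigma$. If the coefficients are also rational, $W$ is $\Sigma^0_2$.*

2) *Every $F_\sigma$ set $M\subset\mathbb R^d$ equals $W$ for some family of simplest problems, and in these the zero process is always normal. If $M$ is $\Sigma^0_2$, the coefficients can be taken to be integers.*

3) *With free ends, one inequality and no equalities $g=0$, the zero process is normal whenever it contains no phase point.*

We use Robinson's theorem [4] in the following form. Let $\Psi:\mathcal X\to\mathcal Y$ be a $C^1$ map of Banach spaces, and let $\mathcal C\subset\mathcal Y$ be a closed convex cone. Suppose that $\Psi(0)\in\mathcal C$ and

$$0\in\operatorname{int}\big(\Psi(0)+\Psi'(0)\mathcal X-\mathcal C\big).$$

Then, for $w$ near $0$, the distance from $w$ to $\Psi^{-1}(\mathcal C)$ is at most a constant times the distance from $\Psi(w)$ to $\mathcal C$.

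*Proof of 1).* Fix $\theta$. Let $\mathcal X$ be the space of variations, and put

$$\Psi=(\dot x-f,\ g,\ G),\qquad\mathcal C=\{0\}\times\{0\}\times\{\varphi\in L_\infty:\varphi\le0\}.$$

By the open mapping theorem, every small value of (3) is attained on a small variation. Adding the variation from (4) verifies Robinson's hypothesis. So every small $w$ lies within $C\Delta(w)$ of an admissible variation, in the norm $\|\cdot\|$.

We claim that $\theta\notin W$ if and only if for every $k$ there is an elementary variation $w$ with

$$\|w\|<1/k,\qquad I(w)+k\,\Delta(w)<0 .\tag{15}$$

Necessity follows from Lemma 1. For sufficiency, note that $I$ is Lipschitz near zero. For large $k$, the admissible variation within $C\Delta(w)$ of $w$ therefore has $I<0$. These admissible variations tend to zero as $k\to\infty$.

Let $U_k$ be the set of $\theta$ for which (15) has an elementary solution. It is open, and the sequence $U_k$ is effective when the coefficients are rational. The complement of $W$ is $\bigcap_kU_k$. ∎

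*Proof of 2).* Write $\mathbb R^d\setminus M=\bigcap_kU_k$ with an effective decreasing sequence $U_k$, and take $\Phi$ from Lemma 2. Constraints are no longer available, so we need a version of the preceding construction that tolerates small errors.

*The functional.* The unknown is $x=(a,y,q,z)$, with $a,y$ real, $q\in\mathbb R^{m+1}$ and $z\in\mathbb C^{m+1}$. Put $\omega=q/a$ and $\zeta=z/a$. Consider the equation $b\dot a=\dot b\,a$ together with

$$6\le\omega_0\le7,\qquad\dot\omega=0,\qquad\dot\zeta_j=\mathrm i\,\omega_j\zeta_j,\qquad|\zeta_j-1|^2\le\omega_j^2\,b,\tag{16}$$

$$\omega_1^2\,\dot y^2\ge1,\qquad\tilde\Phi(\theta,\omega)\ge0 .\tag{17}$$

Write all these conditions as real inequalities. Multiply those coming from (16) and (17) by a common power $a^{2E}$, large enough to give polynomials that vanish when $a=0$. We obtain polynomial inequalities $\gamma_i\ge0$. Put

$$L=4D+4,\qquad K=2E(L+1)+2L+2,$$

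and consider the simplest problem for $X=(x,r)$ with

$$I=\int_0^1\Big[\sum_i(\gamma_i-\dot r_i^2)^2-a^{2K}\Big]dt .$$

*Suppose $\theta\notin M$.* For any $k$, choose an integer vector $n$ with $\Phi(\theta,k,n)\ge0$. Put

$$\omega=2\pi(1,k,n),\qquad\zeta_j=\exp(\mathrm i\omega_jt),\qquad a=\lambda b,\qquad q=a\omega,\qquad z=a\zeta .$$

Use (A) to choose $y$ with $\dot y^2=k^{-2}$. All the conditions hold, so (A) also provides $r$ with $\dot r_i^2=\gamma_i$. Then $I<0$, and $\|\dot X\|_\infty\le2/k$ for small $\lambda>0$. Since $k$ is arbitrary, $\theta\notin W$.

*Suppose $\theta\notin U_{k_0}$ for some $k_0$.* Assume that $I(X)<0$ and $\|\dot X\|_\infty\le\varepsilon$. We derive a contradiction for all small $\varepsilon$. The constants $C$ below may depend on $\theta$, but not on $X$ or $\varepsilon$.

Put $\alpha=\max|a|$, so that $0<\alpha\le\varepsilon$. Put $\tau=\alpha^L$ and $T=[\tau,1-\tau]$. From $I<0$ and the Cauchy–Schwarz inequality,

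$$\int_0^1(\gamma_i)_-\,dt\le\alpha^K\quad\text{for every }i .\tag{18}$$

On $T$ we have $b\ge\tau/2$ and $(a/b)^{\cdot}=(b\dot a-\dot ba)/b^2$. By (18), the oscillation of $a/b$ on $T$ is at most $8\alpha^{K-2L}\le2\alpha$.

The maximum of $|a|$ is attained in $[\alpha,1-\alpha]\subset T$, and $|a/b|\ge4\alpha$ at that point. Moreover $|q|,|z|\le\min(t,1-t)\le2b$. Consequently,

$$|a|\ge2\alpha b\ge\alpha\tau,\qquad|\omega|\le1/\alpha,\qquad|\zeta|\le1/\alpha\qquad\text{on }T .$$

Divide (18) by $a^{2E}$ on $T$. The amount by which each inequality from (16) and (17) fails has integral over $T$ at most

$$\alpha^K(\alpha\tau)^{-2E}\le\tau^2 .$$

So there are points $t_1\in[\tau,2\tau]$ and $t_2\in[1-2\tau,1-\tau]$ at which $|\dot y|\le\varepsilon$ and all these inequalities hold up to $C\tau$.

Put $\bar\omega=\omega(t_1)$. On $T$ we have $|\omega-\bar\omega|\le C\tau^2$. The oscillation of $\zeta_j\exp(-\mathrm i\bar\omega_jt)$ on $T$ is therefore at most $C\tau^2/\alpha$. The last inequality in (16) gives $|\zeta_j-1|\le C\sqrt\tau/\alpha$ at $t_1$ and at $t_2$. Since $|t_2-t_1-1|\le4\tau$, it follows that

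$$|\exp(\mathrm i\bar\omega_j)-1|\le C\sqrt\tau/\alpha=C\alpha^{2D+1}.$$

Thus $\bar\omega$ lies within $C\alpha^{2D+1}$ of a point of $2\pi\mathbb Z^{m+1}$. By the first inequality in (16), this point has the form $2\pi(1,k,n)$.

The gradient of $\tilde\Phi$ in $\omega$ is at most $C\alpha^{-2D}$ for $|\omega|\le2/\alpha$. So the second inequality in (17), taken at $t_1$, gives

$$(2\pi)^{2D}\,\Phi(\theta,k,n)\ge-C\tau-C\alpha .$$

For small $\varepsilon$ this implies $\Phi(\theta,k,n)>-1$. By Lemma 2, $k\ge1$ and $\theta\in U_k$. The sets $U_k$ decrease, so $k<k_0$ and $|\bar\omega_1|\le2\pi k_0$.

But the first inequality in (17) gives $\bar\omega_1^2\varepsilon^2\ge1-C\tau$. This is impossible for small $\varepsilon$. Hence $\theta\in W$, and $W=M$. ∎

*Proof of 3).* Nondegeneracy is automatic. By compactness there is $c>0$ such that, at every $t$, either $G\le-c$ or $|G_u|^2\ge c$ on the zero process.

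Put $\bar u=-\exp(\lambda t)\,G_u^{\mathsf T}$, and solve the linearized equation with $\bar x(0)=0$. For large $\lambda$, Gronwall's inequality gives $|\bar x(t)|\le C\exp(\lambda t)/\lambda$. Hence $G_x\bar x+G_u\bar u\le-c/2$ wherever $|G_u|^2\ge c$. A small positive multiple of this variation satisfies (4). ∎

**Corollary 2.** *Deciding whether zero is a weak minimum in the simplest problem with a polynomial integrand with rational coefficients is $\Sigma^0_2$-complete. In particular, it is undecidable.*

*Proof.* Criterion (15) is uniform in the coefficients. Hardness follows from Theorem 2, statement 2), and fact d). ∎

For free ends and one mixed inequality, Theorems 1 and 2 identify the source of the difficulty. If the zero process contains no phase points, $W$ is always $F_\sigma$. If phase points are allowed, $W$ can be any coanalytic set.

## III.

Lemma 3 also applies to three other basic questions. The first two involve no constraints at all.

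**Theorem 3.** *Let $A\subset\mathbb R^d$ be analytic. The following exist, with integer coefficients if $A$ is $\Sigma^1_1$.*

1) *A family of simplest problems in which zero is always a global minimum, and is a strict weak minimum exactly when $\theta\notin A$.*

2) *A polynomial $F(Y,V,t,\theta)\ge0$, with $F\ge c|V|^4-C$ for some constants $c,C>0$, such that the infimum of $\int_0^1F(Y,\dot Y,t,\theta)\,dt$ under $Y(0)=Y(1)=0$ is always zero, and is attained exactly when $\theta\in A$. This holds both in the Lipschitz class and in the absolutely continuous class.*

3) *If $A\subset[-1,1]^d$: an autonomous polynomial control system with controls in a cube, whose set of states reachable from the origin meets a $d$-dimensional affine subspace in a translate of $A$.*

*In particular, there is such a system with integer coefficients whose reachable set is not Borel.*

*Proof.* For 1), take the integrand $P$ of Lemma 3.

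For 2), add three scalar unknowns. Put $Y=(X,y_0,y_1,y_2)$ and

$$F=P+(\dot y_0^2-1)^2+(y_0^2+\dot y_1^2-a^2)^2+\big(|\dot X|^2+\dot y_1^2+\dot y_2^2-1\big)^2 .$$

The second and fourth terms give the growth estimate.

Take $X=0$, $y_1=0$, $\dot y_2=\pm1$, and let $y_0$ be a sawtooth with slopes $\pm1$ and small height. This shows that the infimum is zero.

If the infimum is attained, then (7) holds, $\dot y_0^2=1$ and $|y_0|\le|a|$. Hence $a\not\equiv0$, and so $\theta\in A$.

Conversely, let $\theta\in A$. Take $X=X_\lambda$ with $\lambda$ small. Obtain $y_0$ from (B) with $\varphi=a$ and $\psi=1$. Then obtain $y_1$ and $y_2$ from (A), so that the last two terms of $F$ vanish. This is a Lipschitz minimizer, and every coordinate of $\dot Y$ lies in $[-1,1]$.

For 3), let the state be $(t,\xi,Y,s)$ with $\xi\in\mathbb R^d$. Let every coordinate of the control $(v,V)$ range over $[-1,1]$, and put

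$$\dot t=1,\qquad\dot\xi=v,\qquad\dot Y=V,\qquad\dot s=F(Y,V,t,v)+|\xi-tv|^2 .$$

Suppose that a trajectory from the origin reaches $(1,\theta,0,0)$. Then $\dot s=0$ a.e., so $\xi=t\dot\xi$. Hence $\xi=t\theta$ and $v=\theta$ a.e. Now $Y$ is a minimizer in 2), so $\theta\in A$.

Conversely, for $\theta\in A$ the constant control $v=\theta$ and the minimizer from 2) reach this point. The last assertion follows from fact b). ∎

We close with remarks on scope and on earlier work.

1. The first-order theory begun in [1] is developed in Milyutin's book [5] and by Dmitruk and Osmolovskii [6]. Becerril and Cortez [7] study degeneracy and normality of its multipliers. Conditions of higher order were developed by Levitin, Milyutin and Osmolovskii [8]. These works concern stationarity or growth of a prescribed order, and nothing here contradicts them. Corollary 1 shows that no further development can end in an exact criterion of the form (14) for all problems (1), (2). It does not exclude criteria that quantify over all variations, as the definition does.

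2. Besides abnormality, the non-Borel examples need nonconvexity in the control. Suppose that $f,g$ are affine and $F,G$ are convex in $u$. By weak compactness and lower semicontinuity, the set of $\theta$ admitting a process with $\|w\|\le1/k$ and $I\le-1/j$ is closed. So $W$ is Borel. Under convexity assumptions, exact dual conditions for a global minimum are known [9].

3. For polynomial problems in finitely many variables, $W$ is semialgebraic and local minimality is decidable, by Tarski's theorem. For its computational complexity see [10]. Diophantine equations have long been used to prove undecidability for differential equations [11, 12], and more recently for digitized quantum control [13]. The detection of integers by boundary conditions on oscillations belongs to this tradition.

4. Infinitely many computations in bounded time appear in work on piecewise constant derivative systems [14]. The use of a recurrence requirement to reach the class $\Sigma^1_1$ is known from logic and tiling problems [15]. Here that requirement is imposed by the closed polynomial conditions (9), which are a variant of the classical sawtooth example of Bolza and Young. I know of no earlier determination of the sets $W$, and of no earlier non-Borel example with polynomial data for the questions in Theorems 1 and 3. The dimensions and degrees obtained are large, and no claim is made about problems of low dimension.
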